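\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{paralist}
\usepackage{fullpage}

\newtheorem{Def}{Definition}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{Le}[Def]{Lemma}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\cR}{\mathcal R}
\newcommand{\fL}{\mathfrak L}
\newcommand{\dir}[1]{\langle #1\rangle}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[The Galois group of a pattern.]{The recursion for finding a long pattern in random data is unsolvable by radicals, and its Galois group is almost always alternating or symmetric.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The probability of finding a pattern of length $n$ in uniformly random $L$-ary data obeys a linear recursion of order $n$. Schreiber expected that this recursion cannot be solved explicitly. We prove that for $n\geq5$ its characteristic polynomial is irreducible, apart from one linear factor for bifix-free binary patterns. For fixed $L$ and every sufficiently long pattern, it is not solvable by radicals. Our main result is that, for fixed $L$, the Galois group acts on the irrational roots as the full alternating or symmetric group for a proportion of the patterns that tends to $1$ as $n\to\infty$.
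\end{abstract}
\maketitle

\section{Problem statement}

\begin{Def}[Bifixes and the probability $P_k$]
Fix an alphabet with $L\geq2$ letters and a word $b$ of length $n$. For $1\leq i\leq n$ put $h_i=1$ if the prefix and the suffix of $b$ of length $i$ agree, and $h_i=0$ otherwise. The numbers $i<n$ with $h_i=1$ are the bifix lengths of $b$. We write $\delta$ for the largest of them. If there is none, then $b$ is called bifix-free and $\delta=0$.

By $P_k$ we denote the probability that $k$ independent, uniformly distributed letters contain $b$ as a substring.
\end{Def}

\begin{Def}[Pattern polynomial]
The pattern polynomial of $b$ is
\[
\chi(z)=(z-L)\varphi(z)+1,\qquad\text{where}\quad \varphi(z)=\sum_{i=1}^n h_iz^{i-1}.
\]
\end{Def}

The number $L^k(1-P_k)$ of words that avoid $b$ satisfies the linear recursion with characteristic polynomial $\chi$. Its largest real root $\lambda$ determines the rate $\lambda/L$ at which $1-P_k$ decays. Let $f$ be the minimal polynomial of $\lambda$ over $\Q$, let $N$ be its degree, and let $G\leq S_N$ be its Galois group.

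Schreiber \cite{Sch} proved, in 2012, that $P_k$ is monotone in the bifix indicator $(h_1,\dots,h_{n-1})$. He argued by comparing Markov chains because he believed that no explicit formula for $P_k$ exists: deriving one from the recursion would require solving an equation of degree $n$. However, $\chi$ is a very special polynomial, and its degree alone does not show that it is hard to solve. We prove three theorems about it. The letter $C$ denotes an absolute constant.

\begin{Th}
\label{irrTh}
Let $n\geq5$. If $L=2$ and $b$ is bifix-free, then $\chi=(z-1)f$. In all other cases $\chi=f$.
\end{Th}

\begin{Th}[Main theorem]
\label{mainTh}
For all $L\geq2$ and $t\geq0$ there is an $n_0$ such that $G$ is $A_N$ or $S_N$ for every word $b$ of length $n\geq n_0$ which satisfies one of the following conditions:
\begin{enumerate}[a)]
\item $\delta\leq t$;
\item $\delta\geq n-t$, and $b$ is not a power of a bifix-free word of length at least $2$;
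\item $\delta\leq n/(\log n)^C$, and either $L=2$ or the numbers $L$, $n$ and the bifix lengths of $b$ have greatest common divisor $1$.
\end{enumerate}
\end{Th}

The proportion of words with $h_i=1$ is $L^{-i}$ for $i<n$. So part a) implies that, \emph{over every fixed alphabet, the proportion of words of length $n$ with $G\supseteq A_N$ tends to $1$.} If $L=2$ or $\gcd(L,n)=1$, part c) bounds the proportion of exceptions by $2L^{-n/(\log n)^C}$ for large $n$. Part b) includes the classical case of a run of $n$ equal letters.

There are exceptions of unbounded length. We call $b$ \emph{alternating} if it is a power of a word consisting of two different letters. Then the coefficients of $\chi$ are $1,-L,1,\dots,-L,1$. The roots come in pairs $\{z,1/z\}$, and $G$ preserves this pairing. The next theorem holds for these words as well.

\begin{Th}
\label{radTh}
For every $L\geq2$ there is an $n_0$ such that the following holds for every word of length $n\geq n_0$. The number $\lambda$ lies in no field that arises from $\Q$ by successively adjoining radicals and roots of polynomials of degree less than $n/(\log n)^C$. On the other hand, $\lambda/L$ is one of the numbers $\gamma_j$ in every formula
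\[
P_k=\sum_{j=1}^J c_j(k)\gamma_j^k\qquad(\gamma_j\in\C,\ c_j\in\C[k])
\]
that is valid for all large $k$.
\end{Th}

This confirms Schreiber's belief for long words, if an explicit formula means a closed solution of the recursion in radicals. Sums whose number of terms grows with $k$ are not excluded. We do not compute $n_0$, we do not decide between $A_N$ and $S_N$, and we leave open whether the alternating words are the only long words with $G\not\supseteq A_N$.

The polynomial $\chi$ goes back to Guibas and Odlyzko \cite{GO78,GO81}. Its role in symbolic dynamics, where $\log\lambda$ is the entropy of the shift that forbids $b$, is described in \cite{CMRW}. The earlier results on its Galois group that we know of concern trinomials, which arise from bifix-free words and from runs. For $L=2$ these words lead to the generalized Fibonacci polynomial $z^N-z^{N-1}-\dots-1$. Wolfram \cite{Wo} conjectured, in 1998, that its group is $S_N$. Martin \cite{Ma} proved this for even $N$, and Garmi \cite{Ga} settled it in 2026 as part of a theorem on trinomials with small coefficients. Osada \cite{Os} treated trinomials under coprimality conditions. Where those results apply they are sharper than ours, as they give $S_N$ and cover short words.

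Our proof has two stages. First we use the height bound of Amoroso and David \cite{AD} to show that $G\supseteq A_N$ for a long non-alternating word, unless $\Q(\lambda)$ has a subfield $F\neq\Q$ of small degree. The idea that small height forces a large Galois group is from \cite{AD}; see also \cite{AM}. This stage uses the classification of finite simple groups, and it suffices for theorem \ref{radTh}.

The height bound loses powers of $\log n$, so it cannot rule out even a quadratic field $F$. Excluding $F$ is the second stage and the main point of the paper. For part c) we use inertia groups, as is usual for trinomials. That argument breaks down at primes which divide $L$, $n$ and all bifix lengths. For parts a) and b) we study instead the conjugates of the norm of $\lambda$ to $F$. We combine Bilu's equidistribution theorem \cite{Bi} with a device of Salem \cite{Sa} and Smyth \cite{Sm}, the expansion of a polynomial divided by its reverse as an integer power series.

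\section{The roots of the recursion}

From now on $n\geq5$. The first lemma is a variant of a result in \cite{GO78}. Estimates of the same kind for polynomials with coefficients $0$ and $1$ appear in \cite{BFO,OP}.

\begin{Le}
\label{roots}
The only root of $\chi$ with $\re z\geq L-\frac12$ is $\lambda$. It is simple, and $1.9<\lambda<L$. All other roots satisfy $|z|<1.9$.
\end{Le}

\begin{proof}
Put $w=1/z=re^{i\theta}$ and write $\varphi(z)=z^{n-1}c(w)$, where $c(w)=1+\sum_{j\geq1}a_jw^j$ with $a_j\in\{0,1\}$.

Let $\re z\geq\frac32$, so that $r\leq\frac23\cos\theta$. In the three cases $|\theta|\leq\frac\pi6$, $\frac\pi6<|\theta|\leq\frac\pi4$ and $\frac\pi4<|\theta|<\frac\pi2$ we have $\re w^j\geq0$ for $j<j_0$, with $j_0=4,3,2$ respectively. In each case $r^{j_0}/(1-r)\leq\frac{16}{27}$. Hence
\[
|\varphi(z)|\geq\tfrac{11}{27}\left(\tfrac32\right)^4>2 .
\]
Thus $|(z-L)\varphi(z)|>1$ on the line $\re z=L-\frac12$. By Rouch\'e's theorem, applied on large half discs, $\chi$ has exactly one root to the right of this line, counted with multiplicity, and none on it. As $\chi(L-\frac12)<0<\chi(L)$, this root is real and less than $L$. For $L=2$ we also have $\chi(1.9)\leq1-0.1\cdot1.9^4<0$.

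Now let $|z|\geq1.9$. From
\[
c(w)=\frac12+\frac1{2(1-w)}+\sum_{j\geq1}\left(a_j-\frac12\right)w^j
\]
we get $\re c(w)\geq\frac12+\frac14-\frac59=\frac7{36}$, and again $|\varphi(z)|>2$. If $z$ is a root of $\chi$, it follows that $|z-L|<\frac12$, so $z=\lambda$.
\end{proof}

The following argument is the one behind Cohn's irreducibility criterion, see \cite{BFO}.

\begin{proof}[Proof of theorem \ref{irrTh}]
Let $g\neq f$ be a monic irreducible factor of $\chi$. By lemma \ref{roots}, each root of $g$ is closer to $L-1$ than to $L$. Since $g(L)$ divides $\chi(L)=1$, we have $|g(L-1)|<|g(L)|=1$. Hence $g=z-(L-1)$. This is a factor of $\chi$ exactly if $\varphi(L-1)=1$, that is, if $L=2$ and $b$ is bifix-free. It is then a simple factor because $\chi'(1)=2-n$. The factor $f$ is simple because $\lambda$ is a simple root.
\end{proof}

The generating function of \cite{GO81} reads $\sum_{k\geq0}L^k(1-P_k)z^{-k}=z\varphi(z)/\chi(z)$. All roots of $\chi$ are simple, so partial fractions give
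\begin{equation}
\label{eq:binet}
P_k=1-\sum_{\chi(z)=0}\frac{1}{(L-z)\chi'(z)}\left(\frac zL\right)^k .
\end{equation}

Let $\cR$ be the set of roots of $f$ and $M=\prod_{z\in\cR}\max(1,|z|)$ the Mahler measure. Every $z\in\cR$ has logarithmic Weil height $\hgt(z)=(\log M)/N>0$. The Mahler measure is at most the maximum of $|\chi|$ on the unit circle, and $|f(0)|=|1-Lh_1|\geq1$. So for $n\geq L+2$ we have
\begin{equation}
\label{eq:mahler}
M\leq(L+1)n+1\leq n^2\qquad\text{and}\qquad\sum_{z\in\cR}\bigl|\log|z|\bigr|\leq2\log M .
\end{equation}

\begin{Le}
\label{pairs}
If two different roots $x,y\in\cR$ are multiplicatively dependent, then $b$ is alternating and $xy=1$.
\end{Le}

\begin{proof}
As $x$ and $y$ have the same positive height, $x/y$ or $xy$ is a root of unity. After applying an element of $G$ we may assume $x=\lambda$. Then $|y|<|x|$ by lemma \ref{roots}. This shows that no quotient of two different roots is a root of unity. Consequently $\lambda y$ is a root of unity, and $y$ is the only root with this property. Hence $y$ is real, and $y=s/\lambda$ with $s=\pm1$.

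Write $f=\sum c_jz^j$. By irreducibility $z^Nf(s/z)=c_0f(z)$, so $c_0=\pm1$ and
\begin{equation}
\label{eq:sym}
s^jc_j=c_0c_{N-j}\qquad\text{for } 0\leq j\leq N.
\end{equation}
For $f=z^N-z^{N-1}-\dots-1$ with $N\geq4$ this fails at $j=2$. That excludes binary words which are bifix-free or constant. Thus $f=\chi$ and $c_j=h_j-Lh_{j+1}$, where $h_0=1$ and $h_{n+1}=0$. Reducing (\ref{eq:sym}) modulo $L$ gives $h_j=h_{n-j}$.

If $h_1=1$, then $h_{n-1}=1$, so $b$ is constant, and $c_0=1-L$ forces $L=2$. This case was excluded. Hence $h_1=h_{n-1}=0$, and (\ref{eq:sym}) for $j=1$ gives $s=1$ and $h_2=1$. Therefore $h_{n-2}=1$, which means that $b$ has period $2$. Together with $h_1=0$ this says that $b$ is alternating.
\end{proof}

\section{Permutation groups for our problem}

In this section $L$ is fixed. We use the following result.

\begin{Th}[Amoroso and David {\cite[Th\'eor\`eme 1.6]{AD}}]
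\label{ADTh}
For every $r\geq1$ there are positive constants $c(r)$ and $k(r)$ with the following property. If $\alpha_1,\dots,\alpha_r$ are multiplicatively independent algebraic numbers and $D=[\Q(\alpha_1,\dots,\alpha_r):\Q]$, then
\[
\hgt(\alpha_1)\cdots\hgt(\alpha_r)\geq\frac{c(r)}{D(\log 3D)^{k(r)}} .
\]
\end{Th}

\begin{Def}
If $b$ is alternating, let $\Omega$ be the set of pairs $\{z,1/z\}$ with $z\in\cR$. Otherwise let $\Omega=\cR$. In both cases $G$ acts transitively on $\Omega$, and $n/2\leq|\Omega|\leq n$.
\end{Def}

\begin{Le}
\label{orbits}
For every $r$ there is a constant $C_r$, depending only on $r$, such that for $n$ large in terms of $L$ and $r$ every orbit of $G$ on $r$-tuples of distinct points of $\Omega$ has at least $n^r/(\log n)^{C_r}$ elements.
\end{Le}

\begin{proof}
The orbit of $(z_1,\dots,z_r)\in\cR^r$ has $D=[\Q(z_1,\dots,z_r):\Q]\leq n^r$ elements. By (\ref{eq:mahler}) each $z_i$ has height at most $3(\log n)/n$. If the $z_i$ are multiplicatively independent, theorem \ref{ADTh} therefore gives
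\begin{equation}
\label{eq:orbit}
D\geq n^r/(\log n)^{C_r'},\qquad C_r'=r+k(r)+1.
\end{equation}

Now let $z_1,\dots,z_r$ represent distinct points of $\Omega$. They are pairwise independent by lemma \ref{pairs}, and we claim that they are independent. Suppose that $\prod z_i^{a_i}=1$, where $|a_1|>0$ is maximal among the $|a_i|$. We may assume $z_1=\lambda$. For every $\sigma$ in the stabilizer of $\lambda$ we obtain
\[
\log\lambda\leq\sum_{i=2}^r\bigl|\log|\sigma z_i|\bigr| .
\]
By (\ref{eq:orbit}) for pairs, $\sigma z_i$ runs uniformly through at least $n/(\log n)^{C_2'}$ roots. Averaging over $\sigma$ and using (\ref{eq:mahler}), we find $\log1.9\leq4r(\log n)^{C_2'+1}/n$. This is false for large $n$.

So (\ref{eq:orbit}) applies. Passing from $\cR$ to $\Omega$ divides the size of the orbit by at most $2^r$, and we can take $C_r=C_r'+1$.
\end{proof}

\begin{Le}
\label{groups}
There are absolute constants $r_0$ and $m_0$ with the following property. Let $H$ be a primitive permutation group of degree $m\geq m_0$. Suppose that, for each $r\leq r_0$, all orbits of $H$ on $r$-tuples of distinct points have at least $m^{r-1/4}$ elements. Then $H\supseteq A_m$.
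\end{Le}

\begin{proof}
We go through the cases of the O'Nan--Scott theorem \cite[Theorem 4.1A]{DM}. The socle of $H$ is regular, or $H$ is of diagonal type, or $H$ lies in a wreath product in product action, or $H$ is almost simple. Let $o$ be a point.

Suppose that the socle is regular, or that $H$ is of diagonal type with two simple factors. Then a subgroup $H_1$ of index at most $2$ has a regular normal subgroup. Choose $x,y$ in the latter such that $1,x,y,xy$ are distinct. An element of $H_1$ which fixes $o$, $xo$ and $yo$ commutes with $x$ and $y$, so it fixes $xyo$. We get an orbit on $4$-tuples of size at most $2m^3$, a contradiction.

Suppose that $H$ is of diagonal type with socle $T^j$, where $j\geq3$ and $m=|T|^{j-1}$. The stabilizer of $o$ preserves the union of the orbits of $o$ under the $j$ factors. Similarly, in a product action on $\Gamma^j$ with $j\geq2$, it preserves the set of points that differ from $o$ in one coordinate. In both cases there is an orbit on pairs of distinct points of size at most $m^{3/2}\log_2m$, again a contradiction.

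Hence $H$ is almost simple. Its socle $T$ is transitive, so $|T|\geq m$, and $T$ is not sporadic if $m_0$ is large. If $X\leq H$, then an element of the centralizer $C_H(X)$ which fixes a point fixes every point of its $X$-orbit. Therefore
\begin{equation}
\label{eq:cent}
[H:C_H(X)]\geq m^{r-5/4}\quad\text{if $r\leq r_0$ and $X$ has an orbit with at least $r$ points.}
\end{equation}

Let $T=A_u$, where $u$ is large. By \cite[Theorem 5.2A]{DM}, either $m=u$, and we are done, or $m\geq\binom u2$. In the second case let $X$ be generated by a $5$-cycle of $A_u$. Then $[H:C_H(X)]\leq u^5\leq(3m)^{5/2}$, contrary to (\ref{eq:cent}) with $r=5$.

For groups of Lie type we use the orders, the outer automorphism groups and the lower bounds for degrees in \cite[Tables 5.1.A, 5.1.B, 5.2.A, 5.3.A]{KL}. If $T$ is exceptional, or classical of dimension less than $30$, they give $|H|\leq m^{c}$ with an absolute constant $c$. This is impossible for $r_0>c+1$.

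It remains to treat a classical group $T$ of dimension $u\geq30$ over $\mathbb F_q$, or over $\mathbb F_{q^2}$ in the unitary case. Here $m\geq q^{u/2}$ and $[H:T]\leq q^u$. The corresponding matrix group contains a copy of $\mathrm{SL}_{10}(q)$. It acts on a subspace of dimension $10$ in the linear case, and on two dual totally singular subspaces of dimension $10$ otherwise, and it is trivial on a complement. Let $X$ be its image in $T$.

The group $\mathrm{SL}_{10}(q)$ has two generators. Each of their conjugates differs from the identity by a matrix of rank at most $20$, and there are at most $q^{80u}$ such matrices. So
\[
[H:C_H(X)]\leq q^{161u}\leq m^{322}.
\]
But proper subgroups of $\mathrm{SL}_{10}(q)$ have index at least $q^9\geq512$. Thus $X$ has an orbit with at least $512$ points, and (\ref{eq:cent}) is violated if $r_0\geq512$.
\end{proof}

\begin{Th}
\label{blocks}
For $n$ large in terms of $L$, there is a $G$-invariant partition of $\Omega$ into $d\leq(\log n)^{C_2}$ blocks of equal size $m$ such that the stabilizer of a block induces $A_m$ or $S_m$ on it.
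\end{Th}

\begin{proof}
Among the blocks of imprimitivity with at least two points, including $\Omega$ itself, choose a minimal one, $\Delta$. Its stabilizer induces a primitive group $H$ on it. Let $m=|\Delta|$ and $d=|\Omega|/m$. The $G$-orbit of a pair of distinct points of $\Delta$ has at most $dm^2\leq n^2/d$ elements. So $d\leq(\log n)^{C_2}$ by lemma \ref{orbits}.

The $G$-orbit of an $r$-tuple of distinct points of $\Delta$ is $d$ times as large as its $H$-orbit. The latter thus has at least $n^r/(\log n)^{C_r+C_2}\geq m^{r-1/4}$ elements for $r\leq r_0$ and large $n$. Now apply lemma \ref{groups}.
\end{proof}

We fix $C:=C_2+1$. For large $n$ we then have
\begin{equation}
\label{eq:m}
m>\frac{3n}{(\log n)^C}+2 .
\end{equation}

\begin{proof}[Proof of theorem \ref{radTh}]
Suppose that $\lambda$ lies in a field as described. Every composition factor of the Galois group of its normal closure is abelian or a section of $S_{m-1}$. The same is then true for the quotient $G$. But the simple group $A_m$ is a section of $G$ by theorem \ref{blocks}, and hence of one of its composition factors. This contradicts $m!/2>(m-1)!$.

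The second assertion follows from (\ref{eq:binet}), because the sequences $k^j\gamma^k$ with $j\geq0$ and $\gamma\neq0$ are linearly independent, even when restricted to large $k$.
\end{proof}

\section{Subfields of small degree}

In this section $b$ is long and not alternating. Theorem \ref{blocks} then partitions $\cR$ itself into blocks $\Delta_1,\dots,\Delta_d$, numbered so that $\lambda\in\Delta_1$. Let $F$ be the fixed field of the stabilizer of $\Delta_1$. It has degree $d$ and lies in $\Q(z)$ for every $z\in\Delta_1$. In particular, $F$ is real. We have to show that $d=1$.

\begin{Th}
\label{ramified}
Under condition c) of theorem \ref{mainTh}, we have $d=1$ for $n$ large in terms of $L$.
\end{Th}

\begin{proof}
By (\ref{eq:m}) we have $m>3\delta+2$. Consider
\[
W=\bigl(nz-(n-1)L\bigr)\chi-z(z-L)\chi'.
\]
The summand $z^{n-1}(z-L)$ of $\chi$ contributes nothing to $W$. So $\deg W\leq\delta+1$. Moreover, $W(L)=L$.

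Let $\ell$ be a prime that ramifies in $F$, and let $\fL$ be a prime above $\ell$ in the splitting field of $f$. Some element of the inertia group of $\fL$ moves a block. It then moves at least $2m$ roots, and these reduce to multiple roots of $\chi$ modulo $\fL$. A root of multiplicity $j\geq2$ of $\chi$ modulo $\fL$ is a root of $W$ of multiplicity at least $j-1\geq j/2$. As $m>\deg W$, it follows that $W\equiv0\pmod\ell$. Hence $\ell$ divides $W(L)=L$, and so
\[
W\equiv z\Bigl(n+\sum_{i=1}^{n-1}(n-i)h_iz^i\Bigr)\pmod\ell .
\]
Thus $\ell$ also divides $n$ and all bifix lengths. If there is no such prime, then $F$ is unramified, and $F=\Q$ by Minkowski's theorem.

In the remaining case $L=2$, the number $n$ and all bifix lengths are even, and $F$ is unramified outside $2$. Write $W=2W_1$ with $W_1\in\Z[z]$. Since $W_1(2)=1$, we have $W_1\not\equiv0\pmod2$. Let $\fL$ lie above $2$. We claim that at most $3\delta+2$ roots $z$ of $\chi$ satisfy $W_1(z)\equiv0\pmod\fL$.

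If $n$ and all bifix lengths are divisible by $4$, then $\chi'\equiv2\sum h_iz^{i-2}$ and $W\equiv2\pmod4$. So there is no such root. Otherwise write $\chi\equiv\Psi^2\pmod 2$ with $\Psi=1+\sum_{i=1}^nh_iz^{i/2}$. The polynomial $\frac n2\Psi-z\Psi'$ is nonzero modulo $2$ and has degree at most $\delta/2$. Hence any $\delta+1$ residue classes contain at most $\delta+1+\delta/2$ roots of $\Psi$, counted with multiplicity. This proves the claim.

For every $\fL$ above $2$ we can therefore pick $z\in\Delta_1$ such that $W_1(z)$ is a unit at $\fL$. The different of $F$ divides that of $\Q(z)$. The latter divides $f'(z)$, which divides
\[
z(z-2)\chi'(z)=-2W_1(z).
\]
It follows that the different of $F$ divides $2$. So the discriminant satisfies $|D_F|\leq2^d$. For $d\geq3$ this contradicts Minkowski's bound $|D_F|\geq(\pi/4)^d(d^d/d!)^2>2^d$. For $d=2$ it contradicts the bound $D_F\geq5$ for real quadratic fields.
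\end{proof}

We turn to the argument that needs no coprimality. Put $\dir z=z/|z|$ for $z\neq0$.

\begin{Th}[Bilu {\cite[Theorem 1.1]{Bi}}]
\label{BiluTh}
Consider a sequence of points in $(\overline\Q^{\,\times})^r$ whose coordinates have heights tending to $0$. Suppose that each nontrivial relation $x_1^{a_1}\cdots x_r^{a_r}=1$ holds for only finitely many terms. Then the uniform measures on the Galois orbits of the points converge weakly to the Haar measure on $\{|x_1|=\dots=|x_r|=1\}$. In particular, for each nonzero $(a_1,\dots,a_r)\in\Z^r$ the average of $\dir{x_1}^{a_1}\cdots\dir{x_r}^{a_r}$ over the orbit tends to $0$.
\end{Th}

\begin{Def}
Fix a prime divisor $\ell$ of $L$. An algebraic number is an $\ell$-unit if it is a unit at every prime above $\ell$.
\end{Def}

The $\ell$-units form a group that is closed under conjugation and under extracting roots. So the absolute value of an $\ell$-unit is an $\ell$-unit.

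\begin{Th}
\label{analytic}
Fix an integer $p\geq0$ and a polynomial $B\in\Z[z]$ such that $B(0)$ and all roots of $B$ are $\ell$-units. Put $S=z^p-1$ if $p\geq1$, and $S=1$ if $p=0$. Suppose that $b$ is not alternating and that
\begin{equation}
\label{eq:gap}
S(z)\chi(z)=z^{n'}(z-L)+B(z),\qquad n'=n+p-1.
\end{equation}
Then $d=1$ for $n$ large in terms of $L$, $p$ and $B$.
\end{Th}

To prepare the proof, consider any sequence of such words with $n\to\infty$. All limits below are taken along this sequence. By (\ref{eq:gap}), the Mahler measure $M$ is bounded by a constant $M_0$.

Let $w_1,\dots,w_s$ be the zeros of $B$ in the open unit disc, listed with multiplicity. On compact subsets of this disc $S\chi$ converges uniformly to $B$. By Hurwitz's theorem there are $s$ roots of $f$ that converge to $w_1,\dots,w_s$, while all other roots eventually leave every such compact set. We call these $s$ roots and $\lambda$ \emph{exceptional}, and write $\cR_0$ for the set of remaining roots.

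We have $\lambda=L-1/\varphi(\lambda)\to L$. For $z\in\cR_0$, lemma \ref{roots} and (\ref{eq:gap}) give $|z|^{n'}\leq2\max_{|x|\leq2}|B(x)|$. So $|z|\to1$ uniformly on $\cR_0$.

Put $\rho(z)=\log|B(z)/(z-L)|$. Then $n'\log|z|=\rho(z)$ on $\cR$. Let $\kappa=\int\rho$, where $\int$ denotes the mean over the unit circle. Jensen's formula shows that
\begin{equation}
\label{eq:kappa}
Le^\kappa=\frac{|B(0)|}{|w_1\cdots w_s|}\qquad\text{is an $\ell$-unit.}
\end{equation}
The product of all roots of $f$ has absolute value $|B(0)|$. Therefore
\begin{equation}
\label{eq:total}
\sum_{z\in\cR_0}\log|z|\to\kappa .
\end{equation}
The next lemma says that this sum is spread evenly over the roots, even if $B$ vanishes somewhere on the unit circle.

\begin{Le}
\label{radial}
For each word of the sequence let $\omega:\cR\to\C$ be a function with $|\omega|\leq1$. Suppose that $\frac1N\sum_{z\in\cR}\omega(z)\dir z^a$ tends to $\tau$ for $a=0$ and to $0$ for every other integer $a$. Then
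\[
\sum_{z\in\cR_0}\omega(z)\log|z|\to\tau\kappa .
\]
\end{Le}

\begin{proof}
For $y>0$ the function $\rho_y=\max(\rho,-y)$ is continuous near the unit circle. Approximating it by trigonometric polynomials, we get
\[
\frac1{n'}\sum_{z\in\cR_0}\omega(z)\rho_y(z)\to\tau\int\rho_y .
\]
By theorem \ref{BiluTh} for $\lambda$, this applies in particular to $\omega=1$ with $\tau=1$. Since $\rho_y\geq\rho$, we conclude from (\ref{eq:total}) that
\[
\sum_{z\in\cR_0}\Bigl|\frac{\rho_y(z)}{n'}-\log|z|\Bigr|
=\sum_{z\in\cR_0}\Bigl(\frac{\rho_y(z)}{n'}-\log|z|\Bigr)\to\int\rho_y-\kappa .
\]
The right-hand side tends to $0$ as $y\to\infty$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of theorem \ref{analytic}]
Assume that $d\geq2$ along a sequence as above. Put
\[
\beta_j=\prod_{z\in\Delta_j}z,\qquad Q(x)=\prod_{j=1}^d(x-\beta_j).
\]
The group $G$ permutes the blocks transitively. So $Q\in\Z[x]$ is a power of the minimal polynomial of $\beta_1$, and its Mahler measure is at most $M_0$. The $\beta_j$ are algebraic integers with product $\pm B(0)$, hence they are $\ell$-units. After passing to a subsequence, either $d$ is constant or $d\to\infty$.

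\medskip
\emph{Case 1: $d$ is constant.} There are only finitely many possibilities for $Q$. So we may assume that $\beta_2$ is constant, and that the exceptional roots in $\Delta_2$ converge to the $w_i$ with $i$ in a fixed set $I$.

By theorem \ref{blocks}, the ordered pairs of distinct roots that lie in a common block form one Galois orbit. Their coordinates are independent by lemma \ref{pairs}. Theorem \ref{BiluTh} with exponents $(a,-a)$ gives
\[
\sum_{j=1}^d\Bigl|\sum_{z\in\Delta_j}\dir z^a\Bigr|^2=o(N^2)\qquad\text{for } a\neq0 .
\]
Hence lemma \ref{radial} applies to the indicator function of $\Delta_2$, with $\tau=1/d$. In the limit we obtain
\[
|\beta_2|=e^{\kappa/d}\prod_{i\in I}|w_i| .
\]
Thus $e^\kappa$ is an $\ell$-unit. By (\ref{eq:kappa}) so is $L$, which is absurd.

\medskip
\emph{Case 2: $d\to\infty$.} Call a block ordinary if it contains no exceptional root. All but at most $s+1$ blocks are ordinary, and a single block has $o(N)$ elements. So lemma \ref{radial} applies with $\tau=0$ to the indicator function of any one block, and with $\tau=1$ to that of the union of the ordinary blocks. This gives
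\begin{equation}
\label{eq:small}
\max_{\Delta_j\text{ ordinary}}\bigl|\log|\beta_j|\bigr|\to0
\qquad\text{and}\qquad
\sum_{\Delta_j\text{ ordinary}}\log|\beta_j|\to\kappa .
\end{equation}
By (\ref{eq:kappa}) we have $\kappa\neq0$. Hence $\beta_1$ is not a root of unity for large $n$. Furthermore, no power $\lambda^a$ with $a\neq0$ lies in $F$, because the other roots in $\Delta_1$ are conjugate to $\lambda$ over $F$ and have smaller absolute value. As $\beta_1\in F$, the numbers $\lambda$ and $\beta_1$ are multiplicatively independent.

Both heights tend to $0$, since $\hgt(\beta_1)\leq(\log M_0)/d$. The Galois orbit of $(\lambda,\beta_1)$ consists of the points $(z,\beta_j)$ with $z\in\Delta_j$. Fix an integer $c\neq0$. Let $\omega$ be equal to $\dir{\beta_j}^c$ on each ordinary block $\Delta_j$, and $0$ elsewhere. By theorem \ref{BiluTh}, lemma \ref{radial} applies to $\omega$ with $\tau=0$. So
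\begin{equation}
\label{eq:fourier}
\sum_{\Delta_j\text{ ordinary}}\dir{\beta_j}^c\log|\beta_j|\to0\qquad\text{for } c\neq0 .
\end{equation}

Now consider the quotient
\[
R_n(x)=\frac{Q(x)}{x^dQ(1/x)}=\prod_{j=1}^d\frac{x-\beta_j}{1-\overline{\beta_j}\,x}.
\]
It is holomorphic for $|x|\leq1/(2M_0)$. Its Taylor coefficients are integers, because the denominator has constant term $1$. From $|x-\beta|^2-|1-\overline\beta x|^2=(|\beta|^2-1)(1-|x|^2)$ we get, uniformly for $|x|\leq\frac12$ and for $|\beta|$ close to $1$,
\[
\log\left|\frac{x-\beta}{1-\overline\beta x}\right|
=\frac{1-|x|^2}{|x-\dir\beta|^2}\,\log|\beta|+O\bigl(\log^2|\beta|\bigr).
\]
The fraction on the right is the Poisson kernel. As a function of $\dir\beta$ it has a uniformly convergent Fourier series with constant term $1$. By (\ref{eq:mahler}), the sums $\sum_j|\log|\beta_j||$ are bounded. It follows from (\ref{eq:small}) and (\ref{eq:fourier}) that the factors of $R_n$ from the ordinary blocks have a product whose absolute value tends uniformly to $e^\kappa$.

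After passing to a subsequence, the number of the other blocks is constant, and their products $\beta_j$ converge to limits $\gamma_j$. By Montel's theorem we may also assume that $R_n$ converges near $0$ to a holomorphic function $R$. It has integer Taylor coefficients, and
\[
|R|=e^\kappa|E|,\qquad\text{where}\quad E(x)=\prod_j\frac{x-\gamma_j}{1-\overline{\gamma_j}\,x}.
\]
So $R$ is a constant multiple of $E$. In particular, $R$ is a rational function with real coefficients whose absolute value on the unit circle is $e^\kappa$. This means that $R(x)R(1/x)=e^{2\kappa}$.

By Fatou's lemma on rational power series with integer coefficients \cite[Chapter I]{Sa}, we can write $R=U/V$ with $U,V\in\Z[x]$ and $V(0)=1$. Then
\[
U(x)U(1/x)=e^{2\kappa}\,V(x)V(1/x).
\]
By Gauss's lemma, the coefficients of $V(x)V(1/x)$ have greatest common divisor $1$. Hence $e^{2\kappa}$ is an integer, and $(Le^\kappa)^2$ is an integer divisible by $\ell$. This contradicts (\ref{eq:kappa}).
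\end{proof}

It only remains to bring the words of parts a) and b) into the form (\ref{eq:gap}).

\begin{proof}[Proof of theorem \ref{mainTh}]
For large $n$, none of the words in the theorem is alternating. By theorem \ref{blocks} it suffices to show $d=1$. Under condition c) this is theorem \ref{ramified}.

Under condition a), equation (\ref{eq:gap}) holds with $p=0$ and the monic polynomial
\[
B=1+(z-L)\sum_{i=1}^\delta h_iz^{i-1}.
\]

Under condition b), let $p=n-\delta\leq t$ be the least period of $b$. Choose $r\equiv n\pmod p$ with $1\leq r\leq p$. We have $h_i=1$ whenever $i\equiv n\pmod p$. By the theorem of Fine and Wilf \cite{FW}, every period of $b$ that is at most $n-p$ is a multiple of $p$. So all other bifix lengths are less than $p$. Let $\psi$ be the sum of $z^{i-1}$ over those other lengths $i$. Then (\ref{eq:gap}) holds with
\[
B=(z^p-1)\bigl((z-L)\psi+1\bigr)-(z-L)z^{r-1}.
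\]
This polynomial is monic unless $\psi=0$ and $r=p$. In that case $b$ is a power of a bifix-free word of length $p$. By assumption we then have $p=1$, so $B=L-1$.

In all cases $B$ is monic or constant, and $B(0)=\pm(1-Lh_1)$ is prime to $\ell$. Hence $B(0)$ and all roots of $B$ are $\ell$-units. For given $L$ and $t$, only finitely many pairs $(p,B)$ occur. Theorem \ref{analytic} gives $d=1$ for all large $n$, and the proof is complete.
\end{proof}

\section{Summary of notation}

The table lists the principal symbols. Letters that are local to a proof are omitted.

\begin{table}[!h]
\centering
\begin{tabular}{|c|c|} \hline
$L$, $b$, $n$ & number of letters, the pattern, its length \\ \hline
$h_i$, $\delta$ & bifix indicator (with $h_n=1$), largest bifix length \\ \hline
$P_k$ & probability that $k$ random letters contain $b$ \\ \hline
$\chi$, $\lambda$ & pattern polynomial, its largest real root \\ \hline
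$f$, $N$, $G$ & minimal polynomial of $\lambda$, its degree, its Galois group \\ \hline
$\cR$, $M$ & set of roots of $f$, Mahler measure of $f$ \\ \hline
$\Omega$ & $\cR$, with $z$ and $1/z$ identified if $b$ is alternating \\ \hline
$\Delta_j$, $d$, $m$ & the blocks, their number, their size \\ \hline
$F$, $\beta_j$ & subfield belonging to $\Delta_1$, product of the roots in $\Delta_j$ \\ \hline
$B$, $\kappa$ & fixed part in (\ref{eq:gap}), mean of $\log|B(z)/(z-L)|$ on $|z|=1$ \\ \hline
$\hgt$, $\dir z$ & logarithmic Weil height, $z/|z|$ \\ \hline
\end{tabular}
\end{table}

\end{document}
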